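\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\loss}[1]{\big[\!\big[#1\big]\!\big]}
\newcommand{\Rg}{R_{good}}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark:} \textit{#1}\medskip}

\begin{document}
\title{Exact and Optimal Rates for Online Bootstrap Covariance Estimation with Nonconvex Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiplier bootstrap estimation of the limiting covariance matrix of averaged stochastic gradient descent (SGD), with stepsizes $Cn^{-\alpha}$, on objectives with several local minima and strict saddle points. Zhong, Kuffner and Lahiri bounded the error after $N$ steps under a restriction that forces $\alpha<11/21$ when a saddle point is present, and then gives a rate slower than $N^{-1/21}$. They asked whether the restriction can be removed.

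We remove it, under weaker conditions on the objective and the gradient noise, and determine the leading terms of the error for every $\alpha\in(1/2,1)$. The best rate of their estimator is in general exactly $N^{-1/3}$. We then show that the same bootstrap paths, after centering and extrapolation in time, estimate the covariance matrix at the optimal rate $N^{-1/2}$ for every $\alpha\in(1/2,1)$, with no Hessian evaluations and no matrix inversion.

The analysis also gives bounds on all moments of the distance from the SGD iterate to its random limit, of the same order as in the strongly convex case. We assume that the multipliers have finite moments of all orders, and show that a result covering all $\alpha$ requires this.
\end{abstract}

\section{Introduction}

Many statistical models are fitted by running stochastic gradient descent (SGD) on a nonconvex objective $F:\RR^d\to\RR$. From a stream of observations $y_1,y_2,\ldots$ one computes
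\begin{equation}
\theta_n=\theta_{n-1}-\gamma_n\nabla f(\theta_{n-1};y_n),\qquad \gamma_n=Cn^{-\alpha},\qquad \bar\theta_N=\frac1N\sum_{n=1}^N\theta_n,
\label{eq:sgd}
\end{equation}
where $\nabla f$ is an unbiased estimator of $\nabla F$. Given that the path converges to a nondegenerate local minimum $\vartheta$, the vector $\sqrt N(\bar\theta_N-\vartheta)$ is asymptotically $N(0,\Sigma)$ \citep{polyak,fort}. This paper is about how accurately $\Sigma$ can be estimated online by the multiplier bootstrap of \citet{fang18}.

For strongly convex objectives, \citet{chen} proved the rate $N^{-\alpha/2}$ for a plug-in estimator, which needs stochastic Hessians and a matrix inversion. \citet{wu} refined the plug-in method for linear temporal difference learning. Batch means avoid Hessians and achieve $N^{-(1-\alpha)/4}$ \citep{chen,zhu}, a rate that \citet{jiang} extended to nonsmooth and possibly nonconvex problems. Under strong convexity, \citet{wei} improved it to $N^{-(1-\alpha)/2}\sqrt{\log N}$. An estimator that sees only one SGD trajectory cannot beat $N^{-(1-\alpha)/2}$; see \citet{belomestny}, who build on a construction of Ni and Huo. The bootstrap evaluates additional gradients, so this barrier does not apply to it.

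In the nonconvex setting, \citet[Theorem 3]{zkl} bound the error of the bootstrap covariance estimator by
\begin{equation}
O\big(N^{\alpha-1}+N^{1-2\alpha}+N^{-\alpha/2+\epsilon}\big)\qquad\text{for}\quad \frac12<\alpha<\Big(2-\frac{\tilde\lambda}{10L+\tilde\lambda}\Big)^{-1}.
\label{eq:zkl}
\end{equation}
Here $L$ is the Lipschitz constant of $\nabla F$ and $\tilde\lambda$ measures the negative curvature at saddle points. If there is a saddle point, then $\tilde\lambda\le L$, so $\alpha<11/21$ and the bound is weaker than $N^{-1/21}$. They leave the removal of this restriction as an open problem. We solve that problem, and then go past the best rate that their estimator can have. Our contributions are the following.

\begin{itemize}
\item For every $\alpha\in(1/2,1)$ and $C>0$, the error of their estimator is $O(N^{\alpha-1}+N^{1-2\alpha})$. We identify the matrix coefficients of both terms (Theorem \ref{thm:exact}). The terms cannot cancel, so in general the best rate is exactly $N^{-1/3}$.

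\item A centered and extrapolated estimator, computed from the same bootstrap paths, has error $O(N^{-1/2})$ in the same loss for every $\alpha\in(1/2,1)$ (Theorem \ref{thm:opt}). No estimator has a better worst-case rate (Proposition \ref{prop:lower}). To our knowledge, this rate is new for bootstrap estimation of $\Sigma$ even when $F$ is strongly convex and not quadratic.

\item The SGD path converges to a random local minimum $\theta_\infty$, and $\EE|\theta_N-\theta_\infty|^p=O(N^{-p\alpha/2})$ for all $p$ (Theorem \ref{thm:moment}). This frees Theorems 1 and 2 of \citet{zkl} from their stepsize restrictions, their growth condition on $F$, and their sub-Gaussian assumption.
\end{itemize}

One of our assumptions is stronger than theirs: the multipliers have all moments rather than four. Uniform, exponential, Poisson and Gaussian multipliers qualify. The change is unavoidable, because with only four moments the error in \eqref{eq:zkl} can diverge (Proposition \ref{prop:heavy}).

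The closest other work concerns approximation of the distribution of $\bar\theta_N$. \citet{sheshukova} prove bootstrap approximation bounds for strongly convex SGD, and \citet{butyrin} obtain the rate $N^{-1/2}$ for linear recursions. Both compare the bootstrap with the finite-sample covariance of the linearized recursion, which differs from $\Sigma$ by order $N^{\alpha-1}$. The leading coefficient of that difference, which reappears in Theorem \ref{thm:exact}, was found by \citet{wu}; see also \citet{butyrin}. On a scalar strongly convex example, \citet{belomestny} show that this difference and the nonlinear bias of $\bar\theta_N$ both limit Gaussian approximation. We find the same two effects in the bootstrap covariance estimator, and remove both.

\subsection{Notations and Global Assumptions}

We write $|\cdot|$ for the Euclidean and operator norms, $\|X\|_p=(\EE|X|^p)^{1/p}$, $x^{\otimes2}=xx^T$, and $\BB(x,r)$ for a closed ball. The relation $a\lesssim b$ means $a\le Kb$, where $K$ may depend on the model, the stepsize parameters and the moment order, but not on any time index. A term $O_{L^p}(a_N)$ or $o_{L^p}(a_N)$ has $L^p$ norm $O(a_N)$ or $o(a_N)$. The following hold throughout.

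\begin{itemize}
\item The parameter space is $\RR^d$, $F$ is bounded below, and $\Theta^{opt}$ is its set of local minima.
\item $C>0$ and $\alpha\in(1/2,1)$ are arbitrary. We put $\beta=1-\alpha$ and $t_n=\sum_{k\le n}\gamma_k\sim Cn^\beta/\beta$.
\item The $y_n$ are i.i.d.\ and $\EE\nabla f(\theta;y_1)=\nabla F(\theta)$. The initial point $\theta_0$ is independent of them and has moments of all orders.
\item The multipliers $w_n$ are i.i.d., are independent of the data $(\theta_0,y_1,y_2,\ldots)$, and have mean 1 and variance 1. Except in Proposition \ref{prop:heavy}, they have moments of all orders.
\end{itemize}
The symbols $\EE_*$, $\PP_*$ and $\Cov_*$ denote conditioning on the data, and $\FF_n=\sigma(\theta_0,y_k,w_k:k\le n)$.

\subsection{Outline of the Paper}

Section \ref{sec:prelim} defines the bootstrap and the loss. Section \ref{sec:cov} gives the conditions, the moment bounds and the exact error of the existing estimator. Section \ref{sec:opt} constructs the rate-optimal estimator. Section \ref{sec:ex} contains two examples, and Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

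\section{Preliminaries and Background}
\label{sec:prelim}

A bootstrap path uses the same observations as \eqref{eq:sgd}, with random weights:
\[
\theta_0^*=\theta_0,\qquad \theta^*_n=\theta^*_{n-1}-\gamma_nw_n\nabla f(\theta^*_{n-1};y_n),\qquad \bar\theta^*_N=\frac1N\sum_{n=1}^N\theta^*_n .
\]
Fix $\vartheta\in\Theta^{opt}$ and let
\[
A=\nabla^2F(\vartheta),\qquad U=\EE\big[\nabla f(\vartheta;y_1)^{\otimes2}\big],\qquad \Sigma=\Sigma(\vartheta)=A^{-1}UA^{-1}.
\]
The two paths may converge to different minima. Accordingly, define
\[
S=\{\theta_n\to\vartheta\},\qquad S^*=\{\theta_n^*\to\vartheta\},\qquad p_*=\PP_*(S^*),
\]
and
\[
\hat\Sigma_N=N\,\EE_*\big[(\bar\theta_N^*-\bar\theta_N)^{\otimes2}\,\big|\,S^*\big].
\]
Quantities conditioned on $S^*$ are set to zero when $p_*=0$. For a matrix $M$ that depends on the data, let
\[
\loss{M}=\EE\big[\one_S\,p_*\,|M|\big].
\]
Then
\[
\loss{\hat\Sigma_N-\Sigma}=\EE\Big|\EE_*\Big[\big(N(\bar\theta_N^*-\bar\theta_N)^{\otimes2}-\Sigma\big)\one_S\one_{S^*}\Big]\Big|,
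\]
which is the quantity bounded in \eqref{eq:zkl}. Including $\theta_0$ in the averages would multiply $\hat\Sigma_N$ by $N^2/(N+1)^2$ and would not affect our results.

\section{Bootstrap-Based Covariance Matrix Estimator}
\label{sec:cov}

\subsection{Conditions and Setups}

The first three conditions are global.

\begin{itemize}
\item[(C1)] $\nabla F$ is $L$-Lipschitz and $\nabla^2F$ is $\rho$-Lipschitz.

\item[(C2)] There are $\sigma>0$ and finite constants $K_p$ such that, for all $\theta$ and $p\ge2$,
\[
\|\nabla f(\theta;y_1)-\nabla F(\theta)\|_p\le K_p(1+|\nabla F(\theta)|),\qquad \Cov(\nabla f(\theta;y_1))\succeq\sigma^2I .
\]

\item[(C3)] There are $\mu,r,b_0,\tilde\lambda>0$ with the following properties. For each $\vartheta\in\Theta^{opt}$, $\nabla^2F\succeq\mu I$ on $\BB(\vartheta,2r)$. Each $\theta$ outside $\Rg=\bigcup_{\vartheta\in\Theta^{opt}}\BB(\vartheta,r)$ satisfies $|\nabla F(\theta)|>b_0$ or $\lambda_{\min}(\nabla^2F(\theta))\le-\tilde\lambda$.
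\end{itemize}

\rem{These follow from conditions (CM1), (CM2) and (CM4) of \citet{zkl}. Their growth condition (CM3) is not needed. By (C3), distinct local minima are more than $2r$ apart, so $\Theta^{opt}$ is countable. It may be infinite, and saddle points need not be isolated.}

The last condition concerns only the minimum $\vartheta$ under study.

\begin{itemize}
\item[(C4)] Near $\vartheta$, $\nabla^3F$ exists and is Lipschitz. There is a matrix $H(y)$ with $\EE H(y_1)=A$ and $\|H(y_1)\|_2<\infty$ such that, for $\theta,\theta'$ near $\vartheta$,
\[
\|\nabla f(\theta;y_1)-\nabla f(\theta';y_1)-H(y_1)(\theta-\theta')\|_2\lesssim(|\theta-\vartheta|+|\theta'-\vartheta|)\,|\theta-\theta'|.
\]
\end{itemize}

\rem{Condition (CM5) of \citet{zkl} bounds the second, third and fourth derivatives of $f$ in $L^2$. By Taylor's formula it implies (C4) with $H(y)=\nabla^2f(\vartheta;y)$.}

\subsection{Moment Bounds on the Parameter Estimation Error}

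\begin{theorem}
\label{thm:moment}
Under (C1)--(C3), $\theta_n$ converges almost surely to a random point $\theta_\infty\in\Theta^{opt}$, and for every $p\ge2$,
\[
\EE|\theta_N-\theta_\infty|^p=O(N^{-p\alpha/2}).
\]
The same holds for $\theta_n^*$, with its own limit $\theta^*_\infty$.
\end{theorem}

The restriction in \eqref{eq:zkl} arises from following a quadratic approximation near a saddle point, as in \citet{ge}, over a distance that is a negative power of $n$. We follow the path over a distance of order $1/\log n$. Each passage then uses at least a constant times $(\log n)^{-3}$ of the finite sum $\sum_k\gamma_k|\nabla F(\theta_{k-1})|^2$, and the interval $[n,2n]$ allows about $n^{1-\alpha}/\log n$ attempts. This suffices for every $\alpha<1$.

Comparing two trajectories, and converting displacement into descent, are ideas we take from \citet{jin}; see also \citet{fang19}. We use two independent trajectories and compare second and fourth moments, so the noise needs no symmetry, no density and no continuity in $\theta$. For earlier results on almost sure saddle avoidance and local rates, see \citet{pemantle} and \citet{mertikopoulos}.

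\subsection{Exact Error of the Covariance Matrix Estimator}

Regard $T=\frac12\nabla^3F(\vartheta)$ as a symmetric bilinear map with values in $\RR^d$, and extend it linearly to symmetric matrices by $T[xx^T]=T[x,x]$. Let $P$ solve $AP+PA=U$, and put
\[
\Lambda=A^{-1}PA^{-1}\succ0,\qquad v=A^{-1}T[P].
\]

\begin{theorem}
\label{thm:exact}
Under (C1)--(C4), for every $\alpha\in(1/2,1)$ and $C>0$,
\[
\loss{\hat\Sigma_N-\Sigma-\tfrac1C\,N^{\alpha-1}\Lambda-\tfrac{C^2}{(1-\alpha)^2}\,N^{1-2\alpha}vv^T}=o(N^{\alpha-1}+N^{1-2\alpha}).
\]
In particular $\loss{\hat\Sigma_N-\Sigma}=O(N^{\alpha-1}+N^{1-2\alpha})$. This order is exact if $\PP(S\cap S^*)>0$ and $v\ne0$.
\end{theorem}

\rem{The choice $\alpha=2/3$ gives $N^{-1/3}$, whatever the curvature at the saddle points. The term $N^{1-2\alpha}$ has a simple origin. The multipliers double the covariance of the gradient noise at $\vartheta$, so $\bar\theta_N^*$ has twice the leading bias of $\bar\theta_N$. Centering at $\bar\theta_N$ removes only half of it.}

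\section{Rate-Optimal Bootstrap Estimator}
\label{sec:opt}

We correct the two terms in Theorem \ref{thm:exact} separately. First, center the bootstrap averages at their own mean:
\[
\check\Sigma_N=N\Cov_*\big(\bar\theta_N^*\,\big|\,S^*\big).
\]
The remaining bias will turn out to be a polynomial in $N^{-\beta}$. Its coefficients are unknown, but its exponents are known, so it can be cancelled by Richardson extrapolation. This classical device was applied to the bootstrap by \citet{bickel}, and across constant SGD stepsizes by \citet{dieuleveut}. Here it is applied along a single run.

Let $J\ge1$ be the largest integer with $J\beta<1/2$. Define $c_0,\ldots,c_J$ and $N_0,\ldots,N_J$ by
\begin{equation}
\sum_{i=0}^Jc_ix^i=\prod_{j=1}^J\frac{x-2^{j\beta}}{1-2^{j\beta}},\qquad N_i=2^{\lfloor\log_2N\rfloor-i},
\label{eq:coef}
\end{equation}
and set $\tilde\Sigma_N=\sum_{i=0}^Jc_i\check\Sigma_{N_i}$. If $\alpha\le3/4$ and $N$ is a power of two, this is simply
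\[
\tilde\Sigma_N=\frac{2^{1-\alpha}\check\Sigma_N-\check\Sigma_{N/2}}{2^{1-\alpha}-1}.
\]

\begin{theorem}
\label{thm:opt}
Under (C1)--(C4), for every $\alpha\in(1/2,1)$ and $C>0$, there are deterministic matrices $\Lambda_1=\Lambda/C,\Lambda_2,\ldots,\Lambda_J$ such that
\begin{equation}
\loss{\check\Sigma_N-\Sigma-\textstyle\sum_{j=1}^JN^{-j\beta}\Lambda_j}=O(N^{-1/2}).
\label{eq:expansion}
\end{equation}
Consequently,
\[
\loss{\tilde\Sigma_N-\Sigma}=O(N^{-1/2}).
\]
\end{theorem}

The main difficulty is the covariance between the linear and nonlinear parts of $\bar\theta_N^*$. The Cauchy--Schwarz inequality bounds its contribution only by $N^{-\alpha/2}$. By deleting one multiplier at a time, we reduce it to centered sums over pairs of observations, and these contribute $O(N^{-1/2})$.

A standard two-point argument shows that the rate cannot be improved, even with access to all observations and Hessians.

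\begin{proposition}
\label{prop:lower}
Let $d=1$, $f(\theta;y)=\theta^2/2-y\theta$ and $y_n\sim N(0,s)$, so that $\Sigma=s$. Every possibly randomized estimator $M$ based on $y_1,\ldots,y_N$ satisfies $\sup_{s\in[1,2]}\EE_s|M-\Sigma|\ge\frac14N^{-1/2}$.
\end{proposition}

Like \eqref{eq:zkl}, Theorem \ref{thm:opt} concerns the exact bootstrap distribution. With $B$ independent multiplier sequences, the procedure is as follows.

\begin{enumerate}
\item Update $\theta_n$, the bootstrap paths $\theta_n^{(1)},\ldots,\theta_n^{(B)}$, and their running averages. Store the bootstrap averages at the last $J+1$ powers of two.
\item At time $N$, retain the indices $b$ with $|\theta_N^{(b)}-\theta_N|\le N^{-1/4}$.
\item Let $M_i$ be the sample covariance matrix of the retained $\bar\theta^{(b)}_{N_i}$, or zero if fewer than two are retained. Output $\tilde\Sigma_{N,B}=\sum_{i=0}^Jc_iN_iM_i$.
\end{enumerate}
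This uses the same gradient evaluations as Algorithm 2 of \citet{zkl}, and $N$ need not be known in advance.

\begin{corollary}
\label{cor:finite}
Assume (C1)--(C3), and (C4) at every local minimum. Suppose that $\nabla f(\cdot;y)$ is continuous and that $1$ lies in the support of $w_1$. Then, for every $\vartheta$, $p_*>0$ almost surely on $S$. If $B\to\infty$ at most polynomially in $N$, then
\[
\tilde\Sigma_{N,B}-\Sigma(\theta_\infty)=O_p(N^{-1/2}+B^{-1/2}).
\]
For $a\ne0$, the interval $a^T\bar\theta_N\pm z_{q/2}(|a^T\tilde\Sigma_{N,B}a|/N)^{1/2}$ covers $a^T\theta_\infty$ with probability tending to $1-q$. Here $z_{q/2}$ is the upper $q/2$ quantile of $N(0,1)$.
\end{corollary}

The positivity of $p_*$ is a hypothesis in Corollary 1 of \citet{zkl}.

\section{Examples}
\label{sec:ex}

\subsection{Example 1: A Periodic Objective}

Let $d=1$, $F(\theta)=-\cos(\theta+\sin^2(\theta/2))$ and $f(\theta;y)=F(\theta)+y\theta$, with $y_n\sim N(0,1)$ and exponential multipliers. The function $F$ is smooth and periodic, with nondegenerate minima on $2\pi\mathbb Z$ and one nondegenerate maximum between consecutive minima. Thus (C1)--(C4) hold, although the growth condition of \citet{zkl} fails. At each minimum, $A=U=1$ and $F'''=3/2$, so $\Lambda=1/2$ and $v=3/8$. If $\PP(S)>0$, then $\PP(S\cap S^*)>0$ by Corollary \ref{cor:finite}, and
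\[
\loss{\hat\Sigma_N-\Sigma}\sim\PP(S\cap S^*)\Big(\frac{N^{\alpha-1}}{2C}+\frac{9C^2N^{1-2\alpha}}{64(1-\alpha)^2}\Big),\qquad \loss{\tilde\Sigma_N-\Sigma}=O(N^{-1/2}).
\]

\subsection{Example 2: Heavy-Tailed Multipliers}

Let $d=1$, $F(\theta)=\sqrt{1+\theta^2}$, $f(\theta;y)=F(\theta)+y\theta$ and $\theta_0=0$, with $y_n$ uniform on $\{-1,1\}$. This model satisfies (C1)--(C4), and also (CM1)--(CM5) of \citet{zkl}.

\begin{proposition}
\label{prop:heavy}
In this model, let the multipliers have any law with mean 1 and variance 1. If $\loss{\hat\Sigma_N-\Sigma}$ is bounded in $N$, then
\[
\PP(|w_1|\ge x)=O\big(x^{-2-1/(1-\alpha)}\big).
\]
\end{proposition}

The exponent $2+1/(1-\alpha)$ exceeds 4. Hence, for each $\alpha$ and $C$, some standardized Pareto multipliers with a finite fourth moment make the error unbounded. The bound \eqref{eq:zkl} therefore needs more than the four moments stated in \citet{zkl}. Since the exponent tends to infinity as $\alpha\to1$, a bound for all $\alpha$ needs all moments.

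\section{Discussion}
\label{sec:disc}

Strict saddle points impose no restriction on the stepsize exponent for bootstrap covariance estimation, and they do not affect the order of the error. The $N^{-1/3}$ barrier for the usual estimator is caused by local biases, which can be removed without further gradient evaluations.

There are three limitations. First, the dimension is fixed and we do not track it in the constants. Second, the Monte Carlo term $B^{-1/2}$ reaches $N^{-1/2}$ only when $B$ is of order $N$. Third, our rates concern estimation of $\Sigma$. The coverage error of a confidence interval also depends on the accuracy of the Gaussian approximation, which can be worse \citep{belomestny}.

\appendix
\bigskip
\noindent\textbf{\Large Appendix}
\medskip

\noindent A sequence $X_N$ is \emph{negligible} if $\|X_N\|_p=O(N^{-q})$ for all $p$ and $q$. A sequence of events is negligible if its indicators are. We write $X_N\simeq X_N'$ if the difference is negligible. This relation is preserved by conditional expectations, and by multiplication by variables all of whose $L^p$ norms grow at most polynomially. For $k\le n$ we put
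\[
e_{k,n}=\exp\{-\mu(t_n-t_k)/16\}.
\]
The elementary facts collected in Appendix \ref{app:aux} are used throughout.

\section{Results Supporting Theorem \ref{thm:moment}}

Both paths are Markov chains of the form $\theta_n=\theta_{n-1}-\gamma_n(G_{n-1}+\xi_n)$, where $G_n=\nabla F(\theta_n)$ and
\begin{equation}
\EE[\xi_n|\FF_{n-1}]=0,\qquad \EE[|\xi_n|^p|\FF_{n-1}]\lesssim1+|G_{n-1}|^p,\qquad \EE[\xi_n^{\otimes2}|\FF_{n-1}]\succeq\sigma^2I.
\label{eq:noise}
\end{equation}
For the bootstrap path, this follows by writing the noise as the sum of the uncorrelated terms $w(\nabla f-\nabla F)$ and $(w-1)\nabla F$. We treat both paths at once.

\subsection{Proof of Theorem \ref{thm:moment}}

\begin{proof}
Let $\Omega_n$ be the event that the path visits $\Rg$ during $[n,2n]$ and that, if the first such visit is to $\BB(\vartheta,r)$, it stays in $\BB(\vartheta,2r)$ from then on. By Lemmas \ref{lem:enter} and \ref{lem:trap} and the Markov property, $\Omega_n^c$ is negligible, and on $\Omega_n$ the path converges almost surely to that $\vartheta$. So $\theta_\infty\in\Theta^{opt}$ exists almost surely.

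On $\Omega_n$ we have $|\theta_\infty|\le|\theta_{2n}|+2r$. Splitting according to the first $n$ for which $\Omega_n$ occurs, and using Lemma \ref{lem:energy},
\[
\|\theta_\infty\|_p\le2r+\|\theta_2\|_p+\sum_{n\ge2}\|\theta_{2n}\|_{2p}\,\PP(\Omega_{n-1}^c)^{1/(2p)}<\infty .
\]
Now take $n=\lfloor N/4\rfloor$. Since $\|\theta_N-\theta_\infty\|_p\lesssim N$ for all $p$, the variable $(\theta_N-\theta_\infty)\one_{\Omega_n^c}$ is negligible. Lemma \ref{lem:trap} gives $\|(\theta_N-\theta_\infty)\one_{\Omega_n}\|_p\lesssim\gamma_N^{1/2}+e_{2n,N}\lesssim\gamma_N^{1/2}$.
\end{proof}

\subsection{Related Lemmas}

\begin{lemma}
\label{lem:energy}
The sum $D=\sum_{n\ge1}\gamma_n|G_{n-1}|^2$ has moments of all orders. Moreover, $\|\xi_n\|_p\lesssim1$ and $\|\theta_n\|_p\lesssim n$ for all $p\ge2$.
\end{lemma}

\begin{proof}
Let $W_n=1+F(\theta_n)-\inf F$. By (C1), $|G_n|^2\le2LW_n$ and
\[
W_n+\gamma_n|G_{n-1}|^2\le W_{n-1}-\gamma_n\langle G_{n-1},\xi_n\rangle+L\gamma_n^2(|G_{n-1}|^2+|\xi_n|^2).
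\]
By \eqref{eq:noise}, both $\langle G_{n-1},\xi_n\rangle$ and $|G_{n-1}|^2+|\xi_n|^2$ have $L^p$ norm $\lesssim\|W_{n-1}\|_p$. Sum the inequality. Apply \eqref{eq:burk} to the martingale, and Cauchy--Schwarz with $\sum\gamma_k^2<\infty$ to the last term. This gives
\[
\Big\|W_n+\sum_{k\le n}\gamma_k|G_{k-1}|^2\Big\|_p^2\lesssim1+\sum_{k\le n}\gamma_k^2\|W_{k-1}\|_p^2 .
\]
By Gronwall's inequality, $\sup_n\|W_n\|_p<\infty$. All three claims follow.
\end{proof}

In the next two lemmas, $n$ is large and $\ell=\lceil2\log n/(\tilde\lambda\gamma_{2n})\rceil$. For $n\le k\le2n-\ell$,
\begin{equation}
2\tilde\lambda^{-1}\log n\le t_{k+\ell}-t_k\le5\tilde\lambda^{-1}\log n .
\label{eq:block}
\end{equation}

\begin{lemma}
\label{lem:escape}
There are $c,\kappa>0$ such that the following holds for large $n$, with $\varrho=c/\log n$. If $n\le k\le2n-\ell$, $|\nabla F(x)|\le b_0$ and $\lambda_{\min}(\nabla^2F(x))\le-\tilde\lambda$, then the path started from $\theta_k=x$ leaves $\BB(x,\varrho)$ by time $k+\ell$ with probability at least $\kappa$.
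\end{lemma}

\begin{proof}
Let $H_0=\nabla^2F(x)$, with smallest eigenvalue $-\lambda$ and a corresponding unit eigenvector $\nu$. Run two independent copies $\theta_j,\theta_j'$ from $x$. Let $\tau$ be the first time that either lies outside $\BB(x,\varrho)$, and let $q=\PP(\tau\le k+\ell)$. Each copy exits with probability at least $q/2$, so it suffices to bound $q$ below. We may assume $q\le1/2$.

Put $\eta_j=(\xi_j'-\xi_j)\one\{j\le\tau\}$ and
\[
E_j=\one\{j\le\tau\}\int_0^1\big[\nabla^2F\big(u\theta_{j-1}+(1-u)\theta'_{j-1}\big)-H_0\big]du,\qquad\text{so that}\quad |E_j|\le\rho\varrho .
\]
Starting from $\delta_k=\delta_k^0=0$, define
\[
\delta_j=(I-\gamma_jH_0-\gamma_jE_j)\delta_{j-1}+\gamma_j\eta_j,\qquad \delta^0_j=(I-\gamma_jH_0)\delta^0_{j-1}+\gamma_j\eta_j .
\]
Then $\delta_j=\theta_j-\theta_j'$ for $j\le\tau$. Let
\[
a_j=\prod_{i=k+1}^j(1+\gamma_i\lambda),\qquad s^2=\sum_{i=k+1}^{k+\ell}\gamma_i^2/a_i^2 .
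\]
For large $n$ we have $\gamma_jL\le1$, hence $|I-\gamma_jH_0|=1+\gamma_j\lambda$. Also $\varrho\le1$, so $|\nabla F|\le b_0+L$ on the ball. By \eqref{eq:noise} and \eqref{eq:burk}, $\|\delta_j^0\|_4\le Ka_js$ for $j\le k+\ell$, where $K$ does not depend on $c,n,k,x$.

Choose $c$ so that $\varepsilon=5\rho c/\tilde\lambda\le\min\{1/2,\sigma/(4K)\}$. Unrolling the recursion for $\delta_j-\delta_j^0$ and using \eqref{eq:block},
\[
\|\delta_j-\delta_j^0\|_4/a_j\le\varepsilon\max_{k\le i\le k+\ell}\|\delta_i\|_4/a_i .
\]
It follows that $\|\delta_j\|_4\le2Ka_js$, and then that $\|\delta_j-\delta_j^0\|_4\le\sigma a_js/2$.

Take $j=k+\ell$. We have $\langle\nu,\delta_j^0\rangle=a_j\sum_i\gamma_ia_i^{-1}\langle\nu,\eta_i\rangle$. The terms are orthogonal, and $\EE\langle\nu,\eta_i\rangle^2\ge2\sigma^2(1-q)\ge\sigma^2$. Hence $\|\delta_j^0\|_2\ge\sigma a_js$. Since $|\delta_j|\le2\varrho$ on $\{\tau>j\}$, H\"older's inequality gives
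\[
\tfrac12\sigma a_js\le\|\delta_j\|_2\le2\varrho+2Ka_js\,q^{1/4}.
\]
Finally, $a_j\ge\exp\{\tilde\lambda(t_j-t_k)/2\}\ge n$ and $s\ge\gamma_{2n}/2$, so $a_js\to\infty$ uniformly. Thus $q\ge(\sigma/(8K))^4$ for large $n$.
\end{proof}

\begin{lemma}
\label{lem:enter}
The event that $\theta_j\notin\Rg$ for all $j\in[n,2n]$ is negligible.
\end{lemma}

\begin{proof}
Consider the $M=\lfloor n/\ell\rfloor\asymp n^\beta/\log n$ blocks $[k,k+\ell]$ with $k=n+i\ell$, $0\le i<M$. Call a block \emph{active} if $\theta_k\in\Rg$, or $|G_k|>b_0$, or the path leaves $\BB(\theta_k,\varrho)$ during the block. By (C3) and Lemma \ref{lem:escape}, each block is active with probability at least $\kappa$ given $\FF_k$. By the Azuma--Hoeffding inequality, at least $\kappa M/2$ blocks are active, outside a negligible event.

By Lemma \ref{lem:energy} and \eqref{eq:burk}, $\|\sum_{i=k+1}^j\gamma_i\xi_i\|_p\lesssim n^{1/2-\alpha}$ for $n\le k<j\le2n$ and all $p$. So, outside a negligible event, all these sums have norm at most $\varrho/2$.

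Suppose that neither exceptional event occurs and that the path avoids $\Rg$ on $[n,2n]$. Consider an active block. If the path leaves $\BB(\theta_k,\varrho)$, then $\sum_{i=k+1}^{k+\ell}\gamma_i|G_{i-1}|\ge\varrho/2$. By Cauchy--Schwarz and \eqref{eq:block}, the block then contributes $\gtrsim(\log n)^{-3}$ to $D$. Otherwise $|G_i|\ge b_0-L\varrho\ge b_0/2$ throughout the block, and its contribution is $\gtrsim\log n$. Therefore $D\gtrsim n^\beta/(\log n)^4$, which is a negligible event by Lemma \ref{lem:energy}.
\end{proof}

\begin{lemma}
\label{lem:trap}
Start the path from $\theta_k=x\in\BB(\vartheta,r)$, and let $\tau$ be its exit time from $\BB(\vartheta,2r)$. For each $p\ge4$ and all large $k$, uniformly in $\vartheta\in\Theta^{opt}$, $x$ and $n\ge k$,
\[
\PP(\tau<\infty)\lesssim k^{1-p\alpha/2},\qquad \|(\theta_n-\vartheta)\one\{\tau=\infty\}\|_p\lesssim\gamma_n^{1/2}+e_{k,n}.
\]
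Moreover, $\theta_n\to\vartheta$ almost surely on $\{\tau=\infty\}$.
\end{lemma}

\begin{proof}
For large $n$, the map $\theta\mapsto\theta-\gamma_n\nabla F(\theta)$ is $(1-\mu\gamma_n)$-Lipschitz on $\BB(\vartheta,2r)$. So the noiseless path $\phi_n$ with $\phi_k=x$ satisfies $|\phi_n-\vartheta|\le re_{k,n}$. Apply Lemma \ref{lem:rec} to $X_n=(\theta_n-\phi_n)\one\{n\le\tau\}$, with $R_n=0$ and $M_n=-\xi_n\one\{n\le\tau\}$. It gives $\|X_n\|_p\lesssim\gamma_n^{1/2}$, and hence the second bound. The first follows from $\{\tau=n\}\subset\{|X_n|>r\}$ and a union bound. Since $\sum_n\EE|X_n|^4<\infty$, we have $X_n\to0$ almost surely.
\end{proof}

\section{Results Supporting Theorems \ref{thm:exact} and \ref{thm:opt}}

\subsection{Localization}

Translate so that $\vartheta=0$, and write $g_n=\nabla f(0;y_n)$ and $H_n=H(y_n)$. Choose $r_1\le r$ such that $\rho r_1\le\mu/2$ and (C4) holds on $\BB(0,r_1)$. With $\pi$ the projection onto this ball, put
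\[
\varphi(x)=\nabla F(\pi x)-A\pi x,\qquad \zeta_n(x)=w_n\nabla f(\pi x;y_n)-\nabla F(\pi x).
\]
The map $\varphi$ is $\mu/2$-Lipschitz and vanishes at $0$. Hence, for large $n$,
\begin{equation}
x\mapsto(I-\gamma_nA)x-\gamma_n\varphi(x)\quad\text{is $(1-\mu\gamma_n/2)$-Lipschitz and fixes $0$.}
\label{eq:contract}
\end{equation}
Also $\EE\zeta_n(x)=0$ and $\sup_x\|\zeta_n(x)\|_p<\infty$ for all $p$. For all $x,a\in\RR^d$,
\begin{equation}
\begin{gathered}
|\varphi(x+a)-\varphi(x)|\lesssim(|x|+|a|)|a|,\qquad |\varphi(x)-T[x,x]|\lesssim|x|^3,\\
|\varphi(x+a)-\varphi(x)-2T[x,a]|\lesssim(|x|^2+|a|)|a|,
\end{gathered}
\label{eq:phi}
\end{equation}
\begin{equation}
\begin{gathered}
\|\zeta_n(x+a)-\zeta_n(x)\|_2\lesssim|a|,\qquad \|\nabla f(\pi x;y_n)-g_n-H_nx\|_2\lesssim|x|^2,\\
\|\zeta_n(x+a)-\zeta_n(x)-(w_nH_n-A)a\|_2\lesssim(|x|+|a|)|a|.
\end{gathered}
\label{eq:zeta}
\end{equation}
Indeed, (C4) shows that $x\mapsto\nabla f(\pi x;y_n)$ is globally Lipschitz in $L^2$. When all arguments lie in $\BB(0,r_1)$, the bounds follow from (C4) and Taylor's formula. Otherwise $|x|+|a|>r_1$ (take $a=0$ where $a$ does not appear), and they follow from the global Lipschitz properties.

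Let $N$ be large and $m=\lceil N^{\beta/2}\rceil$, so that $m^2\lesssim t_N\lesssim\sqrt N$. Call $x_m$ \emph{admissible} if it is $\FF_m$-measurable and $\|x_m\|_p\lesssim\gamma_m^{1/2}$ for all $p$. Given such a starting point, set $u_m=x_m$ and, for $n>m$,
\begin{equation}
\begin{aligned}
x_n&=(I-\gamma_nA)x_{n-1}-\gamma_n\varphi(x_{n-1})-\gamma_n\zeta_n(x_{n-1}),\\
u_n&=(I-\gamma_nA)u_{n-1}-\gamma_nw_ng_n .
\end{aligned}
\label{eq:local}
\end{equation}
Inside $\BB(0,r_1)$, the first line is the bootstrap recursion. Define
\[
z_n=x_n-u_n,\qquad X=\sum_{n=m+1}^Nx_n,\qquad Z=\sum_{n=m+1}^Nz_n,
\]
\[
\Phi_{n,k}=\prod_{j=k+1}^n(I-\gamma_jA),\qquad Q_k=\gamma_k\sum_{n=k}^N\Phi_{n,k},\qquad V_N=\sum_{k=m+1}^NQ_kUQ_k .
\]
For large $k$ we have $|\Phi_{n,k}|\le e_{k,n}$, so $|Q_k|\lesssim1$ by \eqref{eq:kernel}. Let $X^0$ be the value of $X$ when $x_m=0$. Let $\GG$ be the $\sigma$-field generated by the data and $w_1,\ldots,w_m$.

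We now connect \eqref{eq:local} with the bootstrap path. Put
\[
\chi=\one\{|\theta_m^*|\le r_1\},\qquad x_m=\chi\theta_m^*,\qquad Y=\sum_{n=1}^N\theta_n^*,\qquad Y_0=\chi\sum_{n=1}^m\theta_n^* .
\]
By Theorem \ref{thm:moment} and a union bound, $\sup_{n\ge m}|\theta_n^*-\theta_\infty^*|\le r_1$ outside a negligible event. When this inequality holds, the separation of the minima gives $\chi=\one_{S^*}$, and if $\chi=1$ then $x_n=\theta_n^*$ for all $n\ge m$. Therefore
\begin{equation}
\one_{S^*}\simeq\chi,\qquad \one_{S^*}Y\simeq\chi(Y_0+X).
\label{eq:couple}
\end{equation}
Theorem \ref{thm:moment} now shows that $x_m$ is admissible and $\|Y_0\|_p\lesssim m$.

Since $X^0$ does not involve $w_1,\ldots,w_m$, the vector $\bar X=\EE[X^0|\GG]=\EE_*X^0$ depends only on the data. Write $\EE[Y_0+X|\GG]=\bar X+R$. By Lemma \ref{lem:basic},
\begin{equation}
\|R\|_2\lesssim m,\qquad \|\one_{S^*}Y\|_4+\|\bar X\|_4\lesssim\sqrt N .
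\label{eq:R}
\end{equation}
Let $c$ be any data-dependent vector with polynomially bounded $L^p$ norms. Conditioning on $\GG$ in \eqref{eq:couple}, and then applying Lemma \ref{lem:cov}, gives
\begin{equation}
\begin{aligned}
\EE_*[\one_{S^*}(Y-c)^{\otimes2}]&\simeq\EE_*[\chi\Cov(X|\GG)]+\EE_*[\chi(\bar X-c+R)^{\otimes2}]\\
&=p_*V_N+\EE_*[\chi(\bar X-c+R)^{\otimes2}]+O_{L^1}(\sqrt N).
\end{aligned}
\label{eq:master}
\end{equation}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Take $c=\sum_{n=1}^N\theta_n$, so that the left side of \eqref{eq:master} is $Np_*\hat\Sigma_N$. The coupling \eqref{eq:couple} also applies to the original path, with all weights equal to 1. Lemmas \ref{lem:basic} and \ref{lem:mean}, used with unit weights and with random weights respectively, give
\begin{align}
\one_Sc&=\one_S\Big(-\sum_{k=m+1}^NQ_kg_k-t_Nv\Big)+o_{L^2}(t_N),\label{eq:orig}\\
\bar X&=-\sum_{k=m+1}^NQ_kg_k-2t_Nv+o_{L^2}(t_N).\notag
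\end{align}
Here we used $m=o(t_N)$. With \eqref{eq:R}, this yields $\one_S(\bar X-c+R)=-\one_St_Nv+o_{L^2}(t_N)$. By \eqref{eq:master},
\[
\loss{\hat\Sigma_N-V_N/N-(t_N^2/N)vv^T}=O(N^{-1/2})+o(t_N^2/N).
\]
Lemma \ref{lem:det} and $t_N^2/N\sim C^2\beta^{-2}N^{1-2\alpha}$ give the expansion. For deterministic $M$ we have $\loss{M}=\PP(S\cap S^*)|M|$. Since $\Lambda\succ0$ and $vv^T\succeq0$, the claim about the exact order follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

\begin{proof}
Let $h=\EE_*[\one_{S^*}(Y-\bar X)]$. Taking $c=\bar X$ in \eqref{eq:master} and using \eqref{eq:R},
\[
Np_*\check\Sigma_N=\EE_*[\one_{S^*}(Y-\bar X)^{\otimes2}]-\frac{h^{\otimes2}}{p_*}=p_*V_N-\frac{h^{\otimes2}}{p_*}+O_{L^1}(\sqrt N),
\]
where $0/0=0$. By \eqref{eq:couple}, $h\simeq\EE_*[\chi R]\simeq\EE_*[\one_{S^*}R]$. So on $\{p_*>1/N\}$, Cauchy--Schwarz bounds $|h|^2/p_*$ by $2\EE_*|R|^2$ plus a negligible term. On $\{p_*\le1/N\}$, H\"older's inequality gives
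\[
|h|^2/p_*\le N^{-1/2}\big(\EE_*[\one_{S^*}|Y-\bar X|^4]\big)^{1/2}.
\]
By \eqref{eq:R}, $\EE[|h|^2/p_*]\lesssim\sqrt N$. Together with Lemma \ref{lem:det}, this proves \eqref{eq:expansion}.

By \eqref{eq:coef}, $\sum_ic_i=1$ and $\sum_ic_iN_i^{-j\beta}=N_0^{-j\beta}\sum_ic_i(2^{j\beta})^i=0$ for $1\le j\le J$. Apply \eqref{eq:expansion} at each $N_i\asymp N$ and sum.
\end{proof}

\subsection{Proof of Corollary \ref{cor:finite}}

\begin{proof}
As $\Theta^{opt}$ is countable, it suffices to work on $S$ for one minimum $\vartheta=0$ with $\PP(S)>0$.

Let $E_n=\{|\theta_n|<r\}$, $E_n^*=\{|\theta_n^*|<r\}$ and $q_n=\PP_*(E_n^*)$. Note that $q_n$ is $\FF_n$-measurable. The point $\theta_n^*$ is continuous in $(w_1,\ldots,w_n)$ and equals $\theta_n$ at $(1,\ldots,1)$, so $q_n>0$ on $E_n$. By Lemma \ref{lem:trap}, $\PP(S^*|\FF_n)\ge1-\epsilon_n$ on $E_n^*$, with deterministic $\epsilon_n\to0$. On $\{p_*=0\}$ we have $\PP_*(E_n^*\setminus S^*)=q_n$. Therefore
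\[
\PP(E_n,\,p_*=0)\le\EE\big[\one_{E_n}q_n^{-1}\one_{E_n^*\setminus S^*}\big]\le\epsilon_n\EE\big[\one_{E_n}q_n^{-1}\one_{E_n^*}\big]\le\epsilon_n .
\]
Since $S\subset\liminf_nE_n$, Fatou's lemma gives $p_*>0$ almost surely on $S$.

By Theorem \ref{thm:moment} and $\alpha>1/2$, with probability tending to one all $B+1$ paths are within $N^{-1/4}/2$ of their limits at time $N$. On $S$, we may therefore replace the retained paths by those converging to $\vartheta$. Given the data, their number $B'$ is binomial with parameters $B$ and $p_*$, so $B/B'=O_p(1)$ on $S$. Given also their indices, these paths are i.i.d.\ with law $\PP_*(\cdot|S^*)$. When $B'\ge2$, the conditional mean square of $N_iM_i-\check\Sigma_{N_i}$ is thus
\[
\lesssim(B'p_*)^{-1}N_i^2\,\EE_*\big[\one_{S^*}|\bar\theta_{N_i}^*|^4\big],
\]
which is $O_p(1/B)$ on $S$ by \eqref{eq:R}. Theorem \ref{thm:opt} and $p_*>0$ give $\tilde\Sigma_N-\Sigma=O_p(N^{-1/2})$ on $S$. This proves the rate.

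Finally, $\one_S\simeq\one\{|\theta_m|\le r_1\}$, and the latter is independent of the sum in \eqref{eq:orig}. Lyapunov's central limit theorem, Lemma \ref{lem:det} and $t_N=o(\sqrt N)$ show that $\sqrt N\bar\theta_N$ converges in law to $N(0,\Sigma)$ given $S$. Slutsky's lemma gives the coverage.
\end{proof}

\subsection{Related Lemmas}

In this subsection $x_m$ is any admissible starting point. Lemmas \ref{lem:basic} and \ref{lem:mean} also allow $w_n\equiv1$. Unless stated otherwise, summation indices run over $m+1,\ldots,N$.

\begin{lemma}
\label{lem:basic}
For all $p\ge2$ and $n\ge m$,
\[
\|x_n\|_p+\|u_n\|_p\lesssim\gamma_n^{1/2},\qquad \|z_n\|_2\lesssim\gamma_n,\qquad \|X-X^0\|_2\lesssim m,\qquad \|X\|_4\lesssim\sqrt N .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:contract} and Lemma \ref{lem:rec}. Next, $z_m=0$ and
\begin{equation}
z_n=(I-\gamma_nA)z_{n-1}-\gamma_n\varphi(x_{n-1})-\gamma_n\{\zeta_n(x_{n-1})-\zeta_n(0)\}.
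\label{eq:z}
\end{equation}
Here $\|\varphi(x_{n-1})\|_p\lesssim\gamma_n$, and the term in braces is a martingale difference with $L^2$ norm $\lesssim\gamma_n^{1/2}$. Lemma \ref{lem:rec} gives the second bound.

By the same lemma, \eqref{eq:contract} and \eqref{eq:zeta}, the solutions started from $x_m$ and from $0$ differ at time $n$ by $O_{L^2}(\gamma_m^{1/2}e_{m,n})$. Summing gives $\|X-X^0\|_2\lesssim\gamma_m^{-1/2}\lesssim m$. The last bound follows from \eqref{eq:burk} and
\[
X=\sum_n\Phi_{n,m}x_m-\sum_kQ_k\{\varphi(x_{k-1})+\zeta_k(x_{k-1})\}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:mean}
With $\omega=\EE w_1^2$, we have $Z=-\omega t_Nv+o_{L^2}(t_N)$.
\end{lemma}

\begin{proof}
If a sequence satisfies $\|W_n\|_2\lesssim\gamma_n$, then summation by parts and $\gamma_n(\gamma_{n+1}^{-1}-\gamma_n^{-1})\le1/n$ give
\begin{equation}
\sum_n(W_{n-1}-W_n)/\gamma_n=O_{L^2}(\log N).
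\label{eq:abel}
\end{equation}
Divide \eqref{eq:z} by $\gamma_n$ and sum. The martingale term is $O_{L^2}(t_N^{1/2})$, so $AZ=-\sum_n\varphi(x_{n-1})+o_{L^2}(t_N)$. By interpolation, $\|z_n\|_3\le\|z_n\|_2^{1/2}\|z_n\|_6^{1/2}\lesssim\gamma_n^{3/4}$. Hence
\[
\|\varphi(x_n)-T[u_n,u_n]\|_2\lesssim\|x_n\|_6^3+\|z_n\|_3\|x_n+u_n\|_6\lesssim\gamma_n^{5/4}.
\]
With $W_n=u_n^{\otimes2}$ and $W=\sum_nW_{n-1}$, we obtain $AZ=-T[W]+o_{L^2}(t_N)$. Moreover,
\[
W_n=(I-\gamma_nA)W_{n-1}(I-\gamma_nA)+\omega\gamma_n^2U+\gamma_nM_n,
\]
where $M_n$ is a martingale difference with $\|M_n\|_2\lesssim\gamma_n^{1/2}$. Dividing by $\gamma_n$, summing and using \eqref{eq:abel} gives $AW+WA=\omega t_NU+o_{L^2}(t_N)$. Thus $W=\omega t_NP+o_{L^2}(t_N)$, and the claim follows.
\end{proof}

\begin{lemma}
\label{lem:cov}
$\Cov(X|\GG)=V_N+O_{L^1}(\sqrt N)$.
\end{lemma}

\begin{proof}
We have $X=\sum_n\Phi_{n,m}x_m-\sum_kw_kQ_kg_k+Z$, and the first sum is $\GG$-measurable. Thus
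\begin{equation}
\Cov(X|\GG)=\sum_kQ_kg_k^{\otimes2}Q_k+\Cov(Z|\GG)-\Gamma-\Gamma^T,\qquad \Gamma=\sum_kQ_kg_k\,\EE[(w_k-1)Z|\GG]^T .
\label{eq:covsplit}
\end{equation}
By independence, the first term is $V_N+O_{L^2}(\sqrt N)$. We bound the others in three steps.

\medskip\noindent\textit{Part 1: deleting one multiplier.}
Fix $k\in(m,N]$. Use primes for the quantities obtained by replacing $w_k$ with $0$. For $n\ge k$ put
\[
a_n=u_n-u_n'=-\gamma_kw_k\Phi_{n,k}g_k,\qquad \delta_n=z_n-z_n',\qquad\text{so that}\quad x_n-a_n=x_n'+\delta_n .
\]
Then $\|a_n\|_p\lesssim\gamma_ke_{k,n}$. Lemma \ref{lem:rec}, started at time $k$, gives $\|x_n'\|_p\lesssim\gamma_n^{1/2}$. Hence $\|\delta_n\|_p\lesssim\gamma_k^{1/2}$ for all $p$.

Since $\delta_k=-\gamma_kw_k\{\nabla f(\pi x_{k-1};y_k)-g_k\}$, it follows from \eqref{eq:zeta}, Lemma \ref{lem:basic} and independence that
\begin{equation}
\delta_k/\gamma_k=-w_kH_ku_{k-1}+O_{L^2}(\gamma_k).
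\label{eq:init}
\end{equation}
In particular $\|\delta_k\|_2\lesssim\gamma_k^{3/2}$. For $n>k$,
\begin{equation}
\begin{aligned}
\delta_n=(I-\gamma_nA)\delta_{n-1}&-\gamma_n\{\varphi(x'+\delta)-\varphi(x')\}-\gamma_n\{\varphi(x)-\varphi(x-a)\}\\
&-\gamma_n\{\zeta_n(x'+\delta)-\zeta_n(x')\}-\gamma_n\{\zeta_n(x)-\zeta_n(x-a)\},
\end{aligned}
\label{eq:delta}
\end{equation}
where $x,x',a,\delta$ without subscripts are taken at time $n-1$. By \eqref{eq:contract}, the first two terms together have norm at most $(1-\mu\gamma_n/2)|\delta_{n-1}|$. The second expression in braces is $O_{L^2}(\gamma_k^{3/2}e_{k,n})$ by \eqref{eq:phi}. The last two are martingale differences with $L^2$ norms $\lesssim\|\delta_{n-1}\|_2$ and $\lesssim\gamma_ke_{k,n}$. Lemma \ref{lem:rec} therefore gives
\begin{equation}
\|\delta_n\|_2\lesssim\gamma_k^{3/2}e_{k,n}.
\label{eq:deltabound}
\end{equation}
By \eqref{eq:kernel}, $\|Z-Z'\|_2\lesssim\gamma_k^{1/2}$. The Efron--Stein inequality, applied conditionally on $\GG$, yields
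\[
\EE|\Cov(Z|\GG)|\lesssim\sum_k\gamma_k\lesssim\sqrt N .
\]

\noindent\textit{Part 2: the leading part of $Z-Z'$.}
By \eqref{eq:phi}, \eqref{eq:zeta}, \eqref{eq:deltabound} and H\"older's inequality with $\frac23=\frac16+\frac12$, the four expressions in braces in \eqref{eq:delta} are, in order,
\[
\begin{gathered}
O_{L^{3/2}}(\gamma_k^2e_{k,n}),\qquad 2T[u'_{n-1},a_{n-1}]+O_{L^{3/2}}(\gamma_k^2e_{k,n}),\\
O_{L^2}(\gamma_k^{3/2}e_{k,n}),\qquad (w_nH_n-A)a_{n-1}+O_{L^2}(\gamma_k^{3/2}e_{k,n}).
\end{gathered}
\]
For the second we also used $x_{n-1}-u'_{n-1}=z_{n-1}+a_{n-1}=O_{L^2}(\gamma_k)$.

Unrolling \eqref{eq:delta} shows that $Z-Z'=\sum_{n\ge k}\delta_n$ equals $Q_k\delta_k/\gamma_k$, minus the sum over $n>k$ of $Q_n$ times these four expressions. By \eqref{eq:kernel}, the first two error terms contribute $O_{L^{3/2}}(\gamma_k)$. The last two are martingale differences, so their contribution has $L^2$ norm $\lesssim(\gamma_k^3\sum_{n>k}e_{k,n})^{1/2}\lesssim\gamma_k$. With \eqref{eq:init},
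\[
Z-Z'=w_k\Big[-Q_kH_ku_{k-1}+\gamma_k\sum_{n>k}Q_n\big(2T[u'_{n-1},\cdot]+w_nH_n-A\big)\Phi_{n-1,k}g_k\Big]+O_{L^{3/2}}(\gamma_k).
\]
Neither $Z'$ nor the square bracket depends on $w_k$. Also $\EE(w_k-1)=0$, $\EE[(w_k-1)w_k]=1$ and $\|(w_k-1)g_k\|_3\lesssim1$. Consequently,
\begin{equation}
\Gamma=\sum_kQ_kg_k\Big[-Q_kH_k\bar u_{k-1}^{(k)}+\gamma_k\sum_{n>k}Q_n\big(2T[\bar u^{(k)}_{n-1},\cdot]+H_n-A\big)\Phi_{n-1,k}g_k\Big]^T+O_{L^1}(t_N),
\label{eq:Gamma}
\end{equation}
where
\[
\bar u_n^{(k)}=\Phi_{n,m}x_m-\sum_{l\le n,\ l\ne k}\gamma_l\Phi_{n,l}g_l .
\]

\noindent\textit{Part 3: cancellation over the data.}
The terms of \eqref{eq:Gamma} that contain $x_m$ have total $L^1$ norm $\lesssim\gamma_m^{1/2}\sum_ke_{m,k}\lesssim m$. The rest consists of three sums of the form
\begin{equation}
\sum_{k\ne l}\Psi_{kl}[\eta_k,\eta_l'],\qquad |\Psi_{kl}|\lesssim\psi_{kl}:=\gamma_{k\wedge l}\,e_{k\wedge l,\,k\vee l},
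\label{eq:pairs}
\end{equation}
with deterministic bilinear maps $\Psi_{kl}$. The three choices of $(\eta_k,\eta'_l)$ are
\[
(g_k\otimes H_k,\ g_l)\ \text{ for } l<k;\qquad (g_k\otimes g_k,\ g_l)\ \text{ for } l\ne k;\qquad (g_k\otimes g_k,\ H_l-A)\ \text{ for } l>k.
\]
The bound on $\Psi_{kl}$ is immediate in the first and third cases. In the second, it follows from $\gamma_k\gamma_l\sum_{n\ge k\vee l}e_{k,n}e_{l,n}\lesssim\psi_{kl}$. By \eqref{eq:kernel},
\[
\sum_k\psi_{kl}\lesssim1,\qquad \sum_{j<i}\psi_{ij}^2\lesssim\gamma_i .
\]

In each case $\eta'_l$ is centered and square integrable. If $\eta_k$ is replaced by its mean, \eqref{eq:pairs} becomes a sum over $l$ of independent centered terms with bounded second moments. This is $O_{L^2}(\sqrt N)$.

If $\eta_k$ is replaced by $\eta_k-\EE\eta_k$, split the sum into the parts $l<k$ and $l>k$, and group each part by its larger index $i$. Each part is then a martingale in $i$. In all cases, the factor with the smaller index is centered and in $L^2$, and the factor with index $i$ is centered and in $L^{3/2}$. Conditioning on $y_i$ shows that the $i$-th increment has $L^{3/2}$ norm $\lesssim(\sum_{j<i}\psi_{ij}^2)^{1/2}\lesssim\gamma_i^{1/2}$. By \eqref{eq:burk}, each part has $L^{3/2}$ norm
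\[
\lesssim\Big(\sum_i\gamma_i^{3/4}\Big)^{2/3}\lesssim N^{2/3-\alpha/2}\le\sqrt N .
\]
Thus $\Gamma=O_{L^1}(\sqrt N)$, and \eqref{eq:covsplit} proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:det}
There are matrices $\Lambda_1=\Lambda/C,\Lambda_2,\ldots,\Lambda_J$ such that
\[
V_N/N=\Sigma+\sum_{j=1}^JN^{-j\beta}\Lambda_j+O(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
For $s\ge0$, let $\mathcal A_s$ be the class of real sequences of the form $q_n=n^{-s}\{\sum_{j=0}^Jq^{(j)}n^{-j\beta}+O(n^{-1/2})\}$. We first show that if $c\ge\mu$, $q\in\mathcal A_s$ and $h_n=(1-c\gamma_n)h_{n-1}+\gamma_nq_n$, then $h\in\mathcal A_s$, with
\begin{equation}
ch^{(0)}=q^{(0)},\qquad ch^{(j)}=q^{(j)}+C^{-1}\{s+(j-1)\beta\}h^{(j-1)}.
\label{eq:coefrec}
\end{equation}
Define the coefficients by \eqref{eq:coefrec} and put $\hat h_n=\sum_{j=0}^Jh^{(j)}n^{-s-j\beta}$. Taylor's formula and $(J+1)\beta\ge1/2$ give
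\[
\gamma_n^{-1}(\hat h_n-\hat h_{n-1})+c\hat h_{n-1}-q_n=O(n^{-s-1/2}).
\]
Lemma \ref{lem:rec} then gives $h_n-\hat h_n=O(n^{-s-1/2})$, as claimed.

Replacing $m$ in the definition of $V_N$ by a large constant $n_1$ changes $V_N$ by $O(m)$. After this replacement, $V_n=\Cov(\sum_{j=n_1}^n\tilde u_j)$, where $\tilde u_{n_1}=0$ and $\tilde u_n=(I-\gamma_nA)\tilde u_{n-1}-\gamma_ng_n$. Let $P_n=\Cov(\tilde u_n)=O(\gamma_n)$ and $R_n=\sum_{j=n_1}^n\EE[\tilde u_j\tilde u_n^T]$. Then
\[
\begin{gathered}
P_n=(I-\gamma_nA)P_{n-1}(I-\gamma_nA)+\gamma_n^2U,\qquad R_n=R_{n-1}(I-\gamma_nA)+P_n,\\
V_n-V_{n-1}=R_n+R_n^T-P_n .
\end{gathered}
\]
Work in an orthonormal eigenbasis of $A$. Fix an entry whose row and column correspond to eigenvalues $a$ and $a'$, and let $u$ be that entry of $U$.

Apply the first step with $s=\alpha$, $c=a+a'$ and $q_n=\gamma_nu+O(\gamma_n^2)$. It shows that the entry of $P_n/\gamma_n$ lies in $\mathcal A_0$, with first two coefficients $u/(a+a')$ and $\alpha u/\{C(a+a')^2\}$. Apply it again to $R_n$ and $R_n^T$, with $s=0$ and $c=a'$ or $c=a$. Since $P_n=O(n^{-1/2})$, the entry of $V_n-V_{n-1}$ lies in $\mathcal A_0$, with first two coefficients
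\[
\frac{u}{aa'}\qquad\text{and}\qquad\frac{\alpha u}{Caa'(a+a')}.
\]
These are the entries of $\Sigma$ and $\alpha\Lambda/C$. Sum over $n$, using $\sum_{n=1}^Nn^{-j\beta}=N^{1-j\beta}/(1-j\beta)+O(1)$ and $1-\beta=\alpha$.
\end{proof}

\section{Auxiliary Technical Lemmas}
\label{app:aux}

We use two classical inequalities. For martingale differences $M_i$ in a fixed finite-dimensional space and $p>1$, Burkholder's inequality \citep[Theorem 2.10]{hall} implies
\begin{equation}
\Big\|\sum_iM_i\Big\|_p\lesssim\Big(\sum_i\|M_i\|_p^{q}\Big)^{1/q},\qquad q=\min\{p,2\}.
\label{eq:burk}
\end{equation}
If $Z$ and $Z_k$ are square-integrable functions of finitely many independent variables, and $Z_k$ does not depend on the $k$-th, the Efron--Stein inequality gives $\EE|Z-\EE Z|^2\le\sum_k\EE|Z-Z_k|^2$ \citep[Theorem 3.1]{boucheron}.

The two lemmas below are of a standard type in stochastic approximation.

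\begin{lemma}
For large $k$ and $n\ge k$,
\begin{equation}
\gamma_ke_{k,n}^{1/2}\le\gamma_n,\qquad \sum_{j\ge k}e_{k,j}\lesssim\gamma_k^{-1},\qquad \sum_{j\le n}\gamma_je_{j,n}\lesssim1 .
\label{eq:kernel}
\end{equation}
\end{lemma}

\begin{proof}
The first bound holds because $\log(\gamma_{j-1}/\gamma_j)=O(1/j)=o(\gamma_j)$. It implies $\gamma_k\sum_{j\ge k}e_{k,j}\le\sum_{j\ge k}\gamma_je_{k,j}^{1/2}$. This sum and the last sum in \eqref{eq:kernel} are bounded by comparison with $\int_0^\infty e^{-\mu t/32}dt$.
\end{proof}

\begin{lemma}
\label{lem:rec}
Fix $p\ge2$ and $K,s\ge0$, and let $k$ be sufficiently large in terms of these and $\mu,C,\alpha$. Let $\epsilon_n$ be a positive constant multiple of $\gamma_n^s$ or of $e_{k,n}$. Suppose an adapted sequence satisfies $\|X_k\|_p\le\epsilon_k$ and, for $n>k$,
\[
X_n=\Pi_n+\gamma_n(R_n+M_n).
\]
Suppose that $\Pi_n$ and $R_n$ are $\FF_{n-1}$-measurable, $\EE[M_n|\FF_{n-1}]=0$, and
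\[
|\Pi_n|\le(1-\mu\gamma_n/2)|X_{n-1}|,\qquad \|R_n\|_p\le\epsilon_n,\qquad \|M_n\|_p\le K\|X_{n-1}\|_p+\gamma_n^{-1/2}\epsilon_n .
\]
Then $\|X_n\|_p\le K'\epsilon_n$ for all $n\ge k$, where $K'$ depends only on $p$ and $\mu$.
\end{lemma}

\begin{proof}
We use the familiar uniform smoothness inequality: if $\EE[Y|X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. To check it when $\|X\|_p>0$, let $\psi(t)=\EE|X+tY|^p$. Then $\psi'(0)=0$ and $0\le\psi''\le p(p-1)\psi^{1-2/p}\|Y\|_p^2$, so $(\psi^{2/p})''\le2(p-1)\|Y\|_p^2$.

This inequality and the convexity of the square give, for large $k$,
\[
\begin{aligned}
\|X_n\|_p^2&\le(1-\mu\gamma_n/2)\|X_{n-1}\|_p^2+2\gamma_n\epsilon_n^2/\mu+2(p-1)\big(K^2\gamma_n^2\|X_{n-1}\|_p^2+\gamma_n\epsilon_n^2\big)\\
&\le(1-3\mu\gamma_n/8)\|X_{n-1}\|_p^2+K''\gamma_n\epsilon_n^2,
\end{aligned}
\]
where $K''=2/\mu+2(p-1)$. Also $\epsilon_{n-1}^2\le(1+\mu\gamma_n/4)\epsilon_n^2$ for large $k$. The ratio $q_n=\|X_n\|_p^2/\epsilon_n^2$ therefore satisfies $q_n\le(1-\mu\gamma_n/8)q_{n-1}+K''\gamma_n$. By induction, $q_n\le\max\{1,8K''/\mu\}$.
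\end{proof}

\section{Results Supporting the Lower Bounds}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Compare $s=1+\delta$ with $s=1$, where $\delta=N^{-1/2}$. The Kullback--Leibler divergence between the two laws of the sample is $\frac N2\{\delta-\log(1+\delta)\}\le1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. Since $|M-1|+|M-1-\delta|\ge\delta$, the two risks sum to at least $\delta/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:heavy}}

\begin{proof}
Here $|\nabla f|\le2$, so both paths satisfy
\[
\EE[\theta_n^2|\FF_{n-1}]\le\theta_{n-1}^2-2\gamma_n\theta_{n-1}F'(\theta_{n-1})+8\gamma_n^2 .
\]
By supermartingale convergence, $\theta_n^2$ converges and $\sum_n\gamma_n\theta_{n-1}F'(\theta_{n-1})<\infty$ almost surely. Hence both paths converge to $0$. As $\Sigma=1$,
\[
\loss{\hat\Sigma_N-\Sigma}\ge N\,\EE(\bar\theta_N^*-\bar\theta_N)^2-1 .
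\]
We have $|\theta_1^*|=C|w_1|$ and $|\bar\theta_N|\le2t_N$. Since $\EE|w_1|\le\sqrt2$, the event $\{2\sum_{k=2}^N\gamma_k|w_k|\le6t_N\}$ has probability at least $1/2$. It is independent of $w_1$, and on it $|\bar\theta_N^*-\theta_1^*|\le6t_N$. If also $C|w_1|\ge9t_N$, then $|\bar\theta_N^*-\bar\theta_N|\ge t_N$. Therefore
\[
\loss{\hat\Sigma_N-\Sigma}\ge\tfrac12Nt_N^2\,\PP(|w_1|\ge9t_N/C)-1 .
\]
The claim follows from $N\asymp t_N^{1/\beta}$ and $t_{N+1}/t_N\to1$.
\end{proof}

\end{document}
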